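# The Space Needed for Output-Sensitive Joins over Read-Only Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Output-sensitive algorithms list the answers of a join on a database of size $N$ in time $\tilde O(N^t+\mathrm{OUT})$, where $t$ is $1$ for acyclic queries and the submodular width in general. They store large intermediate results. We study when this is necessary, for full self-join-free queries with read-only input and write-only output.

For every such query, the best exponent $t$ in space $N^{o(1)}$ is exactly the fractional edge cover number of its join variables. For every acyclic one, the least space exponent that permits almost linear time is $0$, $1/2$ or $1$, and a simple graph condition tells which. For the acyclic queries of the first two kinds, which include all hierarchical queries, we determine the whole tradeoff between input size, output size, space and time, up to polylogarithmic factors. The lower bounds use no complexity hypothesis. They hold for all randomized algorithms, even if each relation comes with an arbitrary index computed from that relation alone.

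## 1 Introduction

The time needed to list the answers of a join has been studied for decades. Yannakakis' algorithm handles acyclic queries in time $O(N+\mathrm{OUT})$ [27], and PANDA handles all queries in time $\tilde O(N^{\mathrm{subw}}+\mathrm{OUT})$, where subw is Marx's submodular width [1, 17]. Both may build tables at least as large as the input. Generic Join [19] needs only a constant number of memory cells, but its guarantee is the largest possible output size, however small the actual output is.

Deeds, Merkl, Pichler and Suciu [10] began a systematic study of the ground between these extremes. They assign a space exponent and a time exponent to each query plan and develop a hierarchy of plan classes. All their bounds on algorithms are upper bounds. They close with two directions: to establish space-time lower bounds, and to approach the submodular width in little space. We address both for full queries.

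Throughout, a *join query* is a full query in which no relation symbol is repeated. The input is read-only. Answers go to a write-only stream and, unlike in [10], do not count towards the space.

**Definition 1.1 (Achievable Exponents).** A pair $(s,t)$ of nonnegative reals is *achievable* for a join query $Q$ if some algorithm lists the answers of $Q$ in space $N^{s+o(1)}$ and time $(N^t+\mathrm{OUT})\cdot N^{o(1)}$.

Most lower bounds for joins are of two kinds. The first kind assumes a hypothesis, as in the enumeration dichotomy of [5]. Several hypotheses used in this area have recently been refuted, among them the hyperclique hypothesis [12] and the min-weight clique hypothesis [2], which motivated the conjecture in [10]. The second kind restricts the algorithm: to semiring circuits [11], factorized representations [20, 24], one-way cursors [14], or external memory with indivisible tuples [21]. The cursor model is closest to our question. There, composed semijoins cannot be evaluated with sublinear memory even on sorted inputs, but the algorithm has no random access.

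For unrestricted algorithms, the method of Borodin and Cook [9] gives tradeoffs for problems with many outputs, such as sorting, unique elements [6] and set operations [22]. These problems become easy on sorted input, whereas database relations are routinely sorted and indexed. We therefore use the communication version of the method [7, 15, 16], with one player per relation. To our knowledge, tight space-time bounds for classes of joins were not previously known in such a model.

**Our Contributions.** A *join variable* is a variable that occurs in at least two atoms. Let $\boldsymbol J$ be the set of join variables. We assume $\boldsymbol J\ne\emptyset$, since otherwise the query is a Cartesian product. The *join-variable graph* $G_Q$ has vertex set $\boldsymbol J$, with two variables adjacent if they share an atom. We write $\alpha$ for its independence number and $\rho^*$ for the fractional edge cover number.

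Our first result settles space exponent $0$ for all join queries, cyclic or not (Sec. 3).

**Theorem 1.2.** *For every join query, $(0,t)$ is achievable if and only if $t\ge\rho^*(\boldsymbol J)$.*

So in subpolynomial space the best exponent is that of Generic Join on the join variables. For the $\ell$-cycle it is $\ell/2$, although the submodular width is below $2$.

Our second result settles time exponent $1$ for all acyclic join queries (Sec. 6). Call a join query *nested* if it is acyclic and $G_Q$ has no induced path on four vertices. Every hierarchical query is nested.

**Theorem 1.3.** *Let $Q$ be an acyclic join query. The least $s$ for which $(s,1)$ is achievable is*

- *$0$, if one atom contains all join variables;*
- *$1/2$, if $Q$ is nested and no atom contains all join variables;*
- *$1$, if $Q$ is not nested.*

The path queries $R_1(A_0,A_1)\otimes\cdots\otimes R_\ell(A_{\ell-1},A_\ell)$ show all three cases.

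| Number of atoms | Least $t$ at $s=0$ | Least $s$ at $t=1$ |
|---|---|---|
| $\ell=3$ | $1$ | $0$ |
| $\ell=4$ | $2$ | $1/2$ |
| $\ell\ge5$ | $\lceil(\ell-1)/2\rceil$ | $1$ |

Our third result gives the entire tradeoff for nested queries, through a new algorithm (Sec. 4) and a matching lower bound (Sec. 5). Let $T_Q(N,K,S)$ be the best running time with $O(S)$ cells on databases that have size at most $N$ and at most $K$ answers.

**Theorem 1.4.** *Let $Q$ be nested, $S\ge1$ and $1\le K\le N^{\rho^*(\mathit{var}(Q))}$. Then*
$$T_Q(N,K,S)=\tilde\Theta\Big(K+N\cdot\max_{1\le m\le\alpha}\big(K^{1/m}/S\big)^{m-1}\Big).$$
*Consequently, $(s,t)$ is achievable if and only if $t\ge m(1-(m-1)s)$ for all $m=1,\dots,\alpha$.*

Our lower bounds need many outputs and do not cover scalar queries; see Sec. 7. Three lemmas are proved in the appendix.

## 2 Preliminaries

Fix a join query $Q(\boldsymbol V)\leftarrow\bigotimes_{i=1}^rR_i(\boldsymbol X_i)$, where $\boldsymbol V=\mathit{var}(Q)$. An *answer* is an assignment $\boldsymbol a$ to $\boldsymbol V$ with $\boldsymbol a[\boldsymbol X_i]\in R_i$ for all $i$. We write $\mathrm{OUT}$ for the number of answers and $|D|=\sum_i|R_i|$. Variables outside $\boldsymbol J$ are *private*.

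We treat relations as sets. Semiring annotations, as in [10], can be looked up and multiplied when an answer is printed, and our hard instances can annotate every tuple by $\mathbf 1$.

A *packing* is a map $\mu\colon\boldsymbol V\to\mathbb R_{\ge0}$ with $\mu(\boldsymbol X_i)\le1$ for all $i$. By LP duality, $\rho^*(\boldsymbol Y)$ is the maximum of $\mu(\boldsymbol Y)$ over all packings. If $Q$ is acyclic, then $G_Q$ is chordal and each of its cliques lies in an atom [8]. A *$p$-random* subset contains each element independently with probability $p$. Logarithms are binary.

**Model of computation.** The query is constant, $N$ is large, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $N$. A RAM cell has $w=\Theta(\log N)$ bits, enough for a domain value, which may be any integer up to $N^3$. Space is the number of writable cells. Answers may be printed in any order.

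- Our *upper bounds* are deterministic. They assume that each relation is sorted lexicographically, in an attribute order that depends only on $Q$.
- Our *lower bounds* hold for the worst-case time of randomized, nonuniform algorithms that succeed with probability $2/3$ and may repeat answers. Each $R_i$ may come with a free *index*: a read-only array of any length, computed from $R_i$ and the random bits. A *probe* reads one cell of a relation or an index.

Both limits on the input are needed. An index of the whole database could hold the output, and writable relations could be semijoin-reduced in place.

For $1\le K\le N^{\rho^*(\boldsymbol V)}$ and every $S$,
$$T_Q(N,K,S)=\Omega(K+N/w).\tag{1}$$
The first term comes from the product instances of [3]. For the second, fix all variables except one join variable. The query then intersects two sets. Deciding disjointness takes $\Omega(N)$ bits of communication even if the sets share at most one element [23], and a probe can be simulated with $w$ bits.

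**Stages.** A *$q$-protocol* is deterministic and has at most $q$ steps. In each step the earlier messages select an atom $i$, the *speaker*, which announces $w$ bits determined by $R_i$ and those messages. At the end the protocol prints a set of assignments determined by the messages.

We may assume polynomial running time. A configuration of an algorithm, meaning its memory and clock, then has $O(S\log N)$ bits. From now on let
$$k=\lceil c_0S\log N\rceil,$$
where the constant $c_0$ is large enough that $k\ge w$, $k\ge 10\log N$, and there are at most $2^{k/4}$ configurations. The next lemma is the Borodin–Cook argument in our setting.

**Lemma 2.1.** *Let $\boldsymbol Y\subseteq\boldsymbol V$, and let $D$ be a random database with the following properties.*

*(a) With probability at least $0.9$, we have $|D|\le N$ and $\mathrm{OUT}\le K$, and the answers have at least $M$ distinct projections on $\boldsymbol Y$.*

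*(b) For every $q$-protocol, the probability that it prints only answers, with more than $L$ distinct projections on $\boldsymbol Y$, is at most $2^{-k/2}$.*

*Then $T_Q(N,K,S)\ge q\,(M/L-1)$.*

*Proof.* Take an algorithm with running time $T$. Fix its random bits so that, with probability at least $0.6$ over $D$, it is correct and the event in (a) holds.

A *stage* starts in some configuration and runs until just before its $(q+1)$-st probe. For a fixed starting configuration, a stage is a $q$-protocol. By the union bound, the event in (b) occurs for some starting configuration with probability at most $2^{-k/4}<0.6$.

Hence there is a database as in (a) on which the run is correct and every stage covers at most $L$ projections. The run splits into at most $T/q+1$ stages. ∎

## 3 Query Evaluation in Subpolynomial Space

We start with an example of the hard instances.

**Example 3.1.** Take the triangle query with domains of size about $\sqrt N$, and keep each possible tuple with probability $p=N^{-\delta}$. For small $\delta$, the number of triangles is close to the maximum. An index can supply a neighbor $b$ and a neighbor $c$ of a value $a$ at once. But the edge $bc$ is then present only with probability $p$, and the indexes that supplied $b$ and $c$ know nothing about it. So one expects a short stage to find few triangles beyond those recorded in its initial memory.

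The next lemma makes this precise for every query and every choice of indexes.

**Lemma 3.2.** *Suppose all variables are join variables, and let $v=|\boldsymbol V|$. Give each variable $A$ a finite domain $D_A$. Let the $R_i$ be independent $p$-random subsets of the sets $\prod_{A\in\boldsymbol X_i}D_A$, each of which has at most $N$ elements. There is a constant $c_Q$ such that, if*
$$2pq\,(3qk)^v\le1,$$
*then a $q$-protocol prints only answers, and more than $c_Qk^v$ of them, with probability $O(qN)\cdot2^{-k}$.*

The number of answers in this bound does not grow with $q$.

**Theorem 3.3.** *Let $Q$ be a join query and $0<t<\rho^*(\boldsymbol J)$. There is $\gamma>0$ such that for all large $N$ there is $K\ge N^t$ with $T_Q(N,K,N^\gamma)\ge K N^\gamma$.*

*Proof.* Fix all private variables to $0$. Atoms without join variables get a single tuple and play no further role. Let $v=|\boldsymbol J|$, and let $r'\le r$ be the number of remaining atoms.

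By mixing an optimal packing with the constant packing $1/v$ on $\boldsymbol J$, choose a packing $\mu$ that is positive on $\boldsymbol J$ and has $\mu(\boldsymbol J)>t$. Then choose $\delta,\gamma>0$ with
$$r\delta<\min\{\mu(\boldsymbol J)-t,\ \min_{A\in\boldsymbol J}\mu(A)\},\qquad (v+1)(2v+4)\gamma<\delta,\qquad 2v\gamma<t .$$
Use the random database of Lemma 3.2 with $|D_A|=\lfloor(N/r)^{\mu(A)}\rfloor$ and $p=N^{-\delta}$. It always has size at most $N$.

The expected number of answers is $E=p^{r'}\prod_A|D_A|\ge N^t$. Two assignments that agree on no join variable are answers independently. Any other pair has covariance at most $p^{r'}$. Therefore
$$\mathrm{Var}(\mathrm{OUT})\le E^2p^{-r'}\sum_{A\in\boldsymbol J}1/|D_A|=o(E^2).$$
By Chebyshev's inequality, condition (a) of Lemma 2.1 holds with $\boldsymbol Y=\boldsymbol V$, $K=2E$ and $M=E/2$.

Let $S=N^\gamma$, so that $3k\le N^{2\gamma}$, and put $q=\lfloor N^{(2v+2)\gamma}\rfloor$. Then $q(3qk)^v\le N^{(v+1)(2v+4)\gamma}\le1/(2p)$. Since $q\le N$, Lemma 3.2 gives condition (b) with $L=c_Qk^v=O(N^{2v\gamma})=o(M)$. Hence $T_Q(N,K,S)=\Omega(KN^{2\gamma})$. ∎

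*Proof of Theorem 1.2.* Theorem 3.3 excludes every $t<\rho^*(\boldsymbol J)$. For the converse, order the join variables first and run Generic Join on them, using binary search in the sorted relations. This takes $O(1)$ cells and time $\tilde O(N^{\rho^*(\boldsymbol J)})$ [19]. Unless some relation is empty, each resulting assignment selects a nonempty range in every relation. Its answers form the Cartesian product of these ranges, which nested loops print. ∎

The lower bound also applies to a single graph given as a sorted edge list. For the $\ell$-clique query with $\ell\ge3$, our relations on disjoint domains together form an $\ell$-partite graph. An entry of its edge list can be found with $O(\log N)$ probes to rank tables of the separate relations. So $\ell$-cliques in graphs with $N$ edges cannot be listed in space $N^{o(1)}$ and time $(N^{\ell/2-\varepsilon}+\mathrm{OUT})N^{o(1)}$ for any $\varepsilon>0$.

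## 4 Caching Blocks of Answers

We now show how to use space between constant and linear.

**Example 4.1.** The query $R_1(A)\otimes R_2(A)\otimes R_3(B)\otimes R_4(B)$ is a product of two intersections, say of sizes $c_1\le c_2$. We count both, load the smaller one $S$ elements at a time, and recompute the larger one for each load. The time is $\tilde O(N+Nc_1/S+\mathrm{OUT})$. Since $c_1\le\sqrt{\mathrm{OUT}}$, this is $\tilde O(N+\mathrm{OUT})$ for $S=\sqrt N$.

Our algorithm runs such block nested loops along a pseudo-tree [10] and chooses the loop order separately at each call.

**Lemma 4.2.** *If $Q$ is nested, there is a rooted forest on $\boldsymbol J$ in which two variables are comparable exactly when they are adjacent in $G_Q$. Each root-to-leaf branch lies in an atom, which we call the guard of that leaf.*

*Proof.* The graph $G_Q$ has no induced path or cycle on four vertices. Every connected graph with this property has a vertex adjacent to all others [25]. In each component make such a vertex the root, delete it, and recurse. A branch is a clique, so it lies in an atom. ∎

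Add a dummy root with a single value, to obtain a tree. Each relation is sorted by its join variables from top to bottom, followed by its private variables. We assume that no relation is empty.

Let $\boldsymbol y$ assign values to the proper ancestors of a node $A$. A value $a$ is *valid* if $(\boldsymbol y,a)$ agrees with some tuple of every atom that contains $A$. We consider only assignments $\boldsymbol y$ built from valid values. Define
$$F(A,\boldsymbol y)=\biguplus_{a\text{ valid}}\ \{a\}\times\prod_{B\in\mathit{child}(A)}F(B,(\boldsymbol y,a)).\tag{2}$$
At the root, this is the projection of the answers on $\boldsymbol J$.

Let $n(A,\boldsymbol y)\ge1$ be the number of guard tuples that agree with $\boldsymbol y$, summed over the leaves in the subtree of $A$. The valid values can be listed in time $\tilde O(n(A,\boldsymbol y))$, by scanning one guard and searching the other atoms. Since a guard contains its whole branch,
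$$\sum_{a\text{ valid}}\ \sum_{B\in\mathit{child}(A)}n(B,(\boldsymbol y,a))\le n(A,\boldsymbol y).\tag{3}$$

A set $F(A,\boldsymbol y)$ may fit in memory for some $\boldsymbol y$ and not for others. We separate these cases.

**Definition 4.3.** A *labeling* $\lambda$ marks each node as *small* or *large*. Define $F_\lambda$ bottom-up. Let $H$ be the right-hand side of (2), with $F_\lambda$ in place of $F$. Put $F_\lambda(A,\boldsymbol y)=H$ if $A$ is small and $|H|\le S$, or if $A$ is large and $|H|>S$. Otherwise put $F_\lambda(A,\boldsymbol y)=\emptyset$.

As the labels in the subtree of $A$ vary, the sets $F_\lambda(A,\boldsymbol y)$ partition $F(A,\boldsymbol y)$. Indeed, by induction a tuple determines the labels below $A$, and then exactly one label fits $A$.

If a small node has a large child, all its sets are empty, so we skip such labelings. For a large node $A$, let $m(A)$ count the large nodes in its subtree that have no large child. These nodes are pairwise incomparable, so $1\le m(A)\le\alpha$.

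A *block* is a Cartesian product of $O(1)$ stored lists, each with at most $S$ tuples.

**Lemma 4.4.** *Let $c=|F_\lambda(A,\boldsymbol y)|$ and $n=n(A,\boldsymbol y)$. The following can be done with $O(S)$ cells.*

1. *Compute $c$ in time $\tilde O(n)$.*
2. *If $A$ has no large child, list $F_\lambda(A,\boldsymbol y)$ in time $\tilde O(n+c)$.*
3. *If $A$ is large and $c>0$, generate a partition of $F_\lambda(A,\boldsymbol y)$ into $O(z^m)$ blocks, one at a time, in time $\tilde O(c+nz^{m-1})$. Here $m=m(A)$ and $z=c^{1/m}/S$, and we always have $z\ge1$.*

**Theorem 4.5.** *For every $S\ge1$, a nested query can be evaluated with $O(S)$ cells in time*
$$\tilde O\Big(\mathrm{OUT}+N\max_{1\le m\le\alpha}(\mathrm{OUT}^{1/m}/S)^{m-1}\Big).$$

*Proof.* For each of the $O(1)$ labelings, apply Lemma 4.4 at the root, where $n=O(N)$ and $c\le\mathrm{OUT}$. Expand each block by nested loops. Extend each tuple to the private variables as in the proof of Theorem 1.2. ∎

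## 5 The Cost of Recomputing Intersections

Lemma 3.2 loses polynomial factors, so matching Theorem 4.5 takes a sharper tool. We show that finding common elements of two $p$-random sets costs $\Omega(1/p)$ bits per element, even for an exponentially small success probability.

**Lemma 5.1.** *Let $0<p\le1/64$. Two players hold independent $p$-random subsets $X,Y$ of a finite set $U$. A deterministic protocol exchanges at most $k/(16p)$ bits and then names a set determined by the transcript. The probability that this set has at least $k$ elements and lies in $X\cap Y$ is at most $2^{1-k}$.*

This is a strong direct product statement like Klauck's for disjointness [15]. We need it for independent sets whose intersection is far larger than $k$, with the protocol free to choose which elements to find. Our proof combines the rectangle method for sparse product distributions [4] with a reverse hypercontractive inequality of the type studied in [18].

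In the instances below, each relation depends only on $X$ or only on $Y$. A $q$-protocol is then a two-player protocol, and Lemma 5.1 applies with
$$q=\lfloor k/(16pw)\rfloor=\Omega(k/(pw)).\tag{4}$$

**Theorem 5.2.** *Let $Q$ be any join query with $m$ pairwise non-adjacent join variables, and let $1\le K\le N^{\rho^*(\boldsymbol V)}$. Then $T_Q(N,K,S)=\tilde\Omega\big(N(K^{1/m}/S)^{m-1}\big)$.*

*Proof.* Put $h=K^{1/m}/4$, $n=N/(4r)$ and $p=h/n$. If $p>1/64$, the claimed bound is $O(K)$. If $h\le4k$, it is $\tilde O(N)$. In both cases (1) suffices, so assume neither holds.

Let the variables be $A_1,\dots,A_m$, and fix all others to $0$. Let $U$ be a disjoint union of sets $U_1,\dots,U_m$, each of size $\lceil h/p^2\rceil$. No atom contains two of the $A_j$. One atom containing $A_j$ receives the values $X\cap U_j$, and all others containing $A_j$ receive $Y\cap U_j$. Each remaining atom has a single tuple. The answers correspond to $\prod_j(X\cap Y\cap U_j)$.

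By Chernoff bounds, with probability $1-o(1)$ all relations have at most $4n$ tuples and each factor has between $h/2$ and $4h$ elements. So condition (a) of Lemma 2.1 holds with $\boldsymbol Y=\boldsymbol V$ and $M=(h/2)^m$.

More than $L=k^m$ answers name at least $k$ elements of $X\cap Y$. So Lemma 5.1 gives condition (b), with $q$ as in (4). Since $M/L\ge2$,
$$T_Q(N,K,S)=\Omega\Big(\frac{k}{pw}\Big(\frac hk\Big)^m\Big)=\Omega\Big(\frac Nw\Big(\frac hk\Big)^{m-1}\Big).\qquad∎$$

*Proof of Theorem 1.4.* The formula follows from Theorems 4.5 and 5.2 and from (1). For $S=N^s$, its $m$-th term equals $(N^{t_m})^{1/m}K^{1-1/m}$, where $t_m=m(1-(m-1)s)$. This is at most $N^{t_m}+K$, which proves achievability. If $t<t_m$, then at $K=N^t$ the term exceeds $N^t$ by a polynomial factor, so $(s,t)$ is not achievable. ∎

## 6 Revisiting Yannakakis' Algorithm

In Example 4.1, storing $S$ elements of each intersection yields $S^2$ answers. This is why space $\sqrt N$ is enough. An induced path on four join variables lets us put a sparse random graph between the two intersections. Then $S$ stored elements yield only $\tilde O(S)$ edges with an answer, even when $S$ is nearly linear.

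**Theorem 6.1.** *Let $Q$ be any join query such that $G_Q$ has an induced path $A_1A_2A_3A_4$. Then $T_Q(N,N,S)=\tilde\Omega\big(N\sqrt{N/S}\big)$.*

*Proof.* For a large constant $c_1$, put $d=\lfloor\sqrt{N/(c_1k)}\rfloor$. If $d<\max(64,\log N)$, the claim follows from (1). Otherwise put
$$n=\lfloor N/(c_1d)\rfloor\ge kd,\qquad p=1/d,\qquad L=\lceil6k\log N\rceil .$$

*The graph.* Choose a bipartite graph with $n$ vertices on each side, including each edge independently with probability $d/n$. Any $k$ left and $k$ right vertices span at most $k$ edges in expectation. They span $L$ or more with probability at most $(ek/L)^L\le2^{-L}$. There are at most $n^{2k}$ such choices of vertices. We can therefore fix a graph $H$ that has between $nd/2$ and $2nd$ edges, and in which any $k$ left and $k$ right vertices span fewer than $L$ edges.

*The database.* Let $U$ be a disjoint union of sets $U_x$ of size $10d^2$, one for each vertex $x$ of $H$. Fix all variables outside the path to $0$. An atom contains at most two path variables, and if it contains two, they are consecutive.

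- One atom containing $A_1,A_2$ receives the pairs $(u,x)$ with $x$ a left vertex and $u\in X\cap U_x$.
- Every other atom containing $A_1$ receives the same pairs with $Y$ in place of $X$, projected on its variables. There is such an atom, since $A_1$ is a join variable.
- The atoms containing $A_4$ are treated symmetrically, with $A_3$ ranging over right vertices.
- Every remaining atom receives the projection of the edge set of $H$, viewed as a relation on $A_2,A_3$.

The answers are the tuples $(u,x,x',u')$ with $xx'\in H$, $u\in X\cap Y\cap U_x$ and $u'\in X\cap Y\cap U_{x'}$.

*The bound.* Both $|D|$ and $\mathrm{OUT}$ have expectation $O(nd)$. For large $c_1$, Markov's inequality makes both at most $N$ with probability at least $0.95$. A set $X\cap Y\cap U_x$ is empty with probability at most $e^{-10}$. So with probability at least $1-4e^{-10}$, at least half the edges of $H$ occur in an answer. Thus condition (a) of Lemma 2.1 holds with $\boldsymbol Y=\{A_2,A_3\}$ and $M=nd/4$.

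Answers that cover more than $L$ edges involve more than $k$ vertices, and hence name more than $k$ elements of $X\cap Y$. Lemma 5.1 gives condition (b), with $q$ as in (4). Finally $M/L\ge2$, because $n\ge kd$ and $d^2\ge64\log N$. So the time is $\Omega(qM/L)=\Omega(Nd/\log^2N)$. ∎

*Proof of Theorem 1.3.* For acyclic $Q$, one atom contains $\boldsymbol J$ exactly when $\alpha=1$. In that case $Q$ is nested, and Theorem 1.4 gives $(0,1)$.

If $Q$ is nested and $\alpha\ge2$, the condition of Theorem 1.4 at $t=1$ reads $s\ge1/m$ for $m=2,\dots,\alpha$. This is equivalent to $s\ge1/2$.

If $Q$ is not nested, Theorem 6.1 excludes every $s<1$. Yannakakis' algorithm achieves $(1,1)$: it reduces a copy of the input by semijoins and prints the answers by nested loops. ∎

Theorem 6.1 also holds with some aggregation. Over the tropical semiring with $O(\log N)$-bit weights, it suffices that $A_2$ and $A_3$ are output variables. Identify $U$ with $\{0,\dots,|U|-1\}$. Give weight $u|U|$ to the tuples with $A_1=u$ in one atom, weight $u'$ to those with $A_4=u'$ in one atom, and weight $0$ to all others. Each output value then encodes witnesses $u$ and $u'$ for its edge, and the same proof applies.

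## 7 Conclusion and Open Directions

For self-join-free full queries over read-only relations, we determined the optimal time exponent in subpolynomial space. For the acyclic ones we determined the optimal space exponent in almost linear time, and for the nested ones the whole tradeoff. Two directions remain.

**Scalar Queries.** Our arguments measure progress by printed tuples. They say nothing about a query with one output value, and they do not settle the Triple $k$-Clique Conjecture of [10]. The same obstacle prevents us from extending Theorem 1.4 to all acyclic queries: at $K=1$, our method cannot prove a superlinear bound.

**Space for Submodular Width.** By Theorem 1.2, submodular-width time is impossible in subpolynomial space whenever $\mathrm{subw}(Q)<\rho^*(\boldsymbol J)$. The exact space exponent for cyclic queries is open. For the 4-cycle, Theorem 5.2 shows that listing in time $\tilde O(N^{3/2}+\mathrm{OUT})$ needs space $\tilde\Omega(N^{1/4})$. The scalar 4-cycle can be evaluated in time $\tilde O(N^{3/2})$ and space $O(N^{1/2})$ [10].

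## A Appendix for Section 3

### Proof of Lemma 3.2

We regard tuples of different atoms as distinct, and likewise values of different variables. The first step adapts the density-restoring partition of Göös, Pitassi and Watson [13]. Related density arguments were applied to collision problems in [26].

**Refining the protocol.** We add announcements to the protocol and maintain a set $\Phi$ of *fixed* tuples, which are known to be present. Initially $\Phi=\emptyset$. Each announcement depends on one relation, so the relations stay independent given the history. Between steps, every set $I$ of unfixed tuples of an atom $i$ will satisfy
$$\Pr[I\subseteq R_i\mid\text{history}]\le(2p)^{|I|}.\tag{5}$$
This holds initially.

After its message, the speaker $i$ repeats the following while (5) fails. It takes the first inclusion-maximal violating set $I$, in some fixed order, and announces whether $I\subseteq R_i$. If so, $I$ is added to $\Phi$.

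After a "no", that set has probability zero and never violates (5) again. After a "yes", (5) holds: for every nonempty unfixed set $I'$, maximality of $I$ gives
$$\Pr[I\cup I'\subseteq R_i]\,/\,\Pr[I\subseteq R_i]\le(2p)^{|I'|}.$$
So a step consists of a message, a finite run of "no" answers, and at most one "yes". The distributions of the other relations do not change.

**Few tuples are fixed.** Consider one step. The probability that the message sent has conditional probability below $2^{-w-k}$ is at most $2^{-k}$. Given the message, the events "the first $j$ answers are no" decrease with $j$. So the probability that the realized run has conditional probability below $2^{-k}$ is also at most $2^{-k}$.

Suppose neither happens in any step, which fails with probability at most $2q2^{-k}$. Then the final history has probability at least $2^{-q(w+2k)}(2p)^{|\Phi|}$. It also has probability at most $p^{|\Phi|}$, since it implies that all fixed tuples are present. Hence
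$$|\Phi|\le q(w+2k)\le f:=3qk.$$

**Few coincidences occur.** A value is *known* once it occurs in a fixed tuple. Let $i$ be the speaker of step $j$, and let $\sigma$ be an assignment to a subset of $\boldsymbol X_i$. Define $\Gamma_j(\sigma)$ at the start of step $j$ as the set of unfixed possible tuples of atom $i$ that extend $\sigma$ and whose other values are all known. If $|\Phi|>f$ at that time, let it be empty instead.

Then $|\Gamma_j(\sigma)|\le f^v$. Given the history before step $j$, (5) and the hypothesis of the lemma yield
$$\mathbb E\,2^{|\Gamma_j(\sigma)\cap R_i|}=\sum_{I\subseteq\Gamma_j(\sigma)}\Pr[I\subseteq R_i]\le(1+2p)^{f^v}\le e^{1/q}.\tag{6}$$
We obtain three bounds.

1. By Markov's inequality and a union bound over the $O(qN)$ pairs $(j,\sigma)$, all sets $\Gamma_j(\sigma)\cap R_i$ have fewer than $k$ elements, except with probability $O(qN)2^{-k}$.

2. Call a tuple *closing* if it is fixed in a step $j$ and lies in $\Gamma_j(\emptyset)$. The number $Z_j$ of such tuples is determined by the history after step $j$, and is at most $|\Gamma_j(\emptyset)\cap R_i|$. Applying (6) step by step gives $\mathbb E\,2^{\sum_jZ_j}\le e$. So there are fewer than $k$ closing tuples, except with probability $e2^{-k}$.

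3. Call a tuple *guessed* if it is the projection of a printed assignment on an atom and is unfixed at the end. The history determines the guessed tuples. If there are at least $k$, then by (5) and independence they are all present with probability at most $(2p)^k\le2^{-k}$.

Discard these events and the event $|\Phi|>f$. Their total probability is $O(qN)2^{-k}$. Fix any remaining database on which only answers are printed. Fewer than $2k$ tuples are closing or guessed; call them *exceptional*.

**Counting the printed answers.** Let $\boldsymbol a$ be printed. Order the variables by the step in which their values in $\boldsymbol a$ became known, latest first. Values that never became known precede all others. We describe $\boldsymbol a[A]$ in terms of the values before it in this order.

If $\boldsymbol a[A]$ occurs in an exceptional tuple, we name that tuple.

Otherwise all tuples $\boldsymbol a[\boldsymbol X_i]$ with $A\in\boldsymbol X_i$ are fixed, and $\boldsymbol a[A]$ became known in some step $j_0$. As $A$ is a join variable, it occurs in an atom $i$ that was not the speaker of step $j_0$. The tuple $\boldsymbol a[\boldsymbol X_i]$ was therefore fixed in a step $j>j_0$.

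Let $\boldsymbol Z\subseteq\boldsymbol X_i$ consist of the variables whose values were unknown at the start of step $j$. This set is nonempty, because the tuple is not closing. Its values became known exactly in step $j$. So they precede $A$ in our order, and they determine $j$ and hence $i$. The tuple $\boldsymbol a[\boldsymbol X_i]$ lies in $\Gamma_j(\boldsymbol a[\boldsymbol Z])\cap R_i$, which has fewer than $k$ elements. We name $\boldsymbol Z$ and the position of the tuple in this set.

There are $v!$ orders and at most $(2+2^v)k$ descriptions per variable. So at most $v!\,(2+2^v)^vk^v$ answers are printed. ∎

## B Appendix for Section 4

### Proof of Lemma 4.4

We use induction on the subtree of $A$. Its size is constant, so a constant factor per level is harmless.

**Part 1.** Run through the valid values, compute the counts of the children recursively, and add up their products. Return the sum if it fits the label of $A$, and $0$ otherwise. By (3), the time is $\tilde O(n)$. Counts are polynomial in $N$, so $O(1)$ cells suffice.

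In the other two parts we first compute $c$ and stop if it is zero. For each valid $a$ we compute the counts of the children and skip $a$ if one of them is zero. This takes $\tilde O(n)$ time in total. Let $c_a$ be the product of these counts, so that $\sum_ac_a=c$.

**Part 2.** All proper descendants of $A$ are small. For each remaining $a$, list the set of each child recursively into an array of at most $S$ tuples, and run through the product of the arrays. Each array has at most $c_a$ tuples. By (3), the total time is $\tilde O(n+c)$.

**Part 3.** If $A$ has no large child, then $m=1$ and $c>S$. We cut the list from Part 2 into $\lceil c/S\rceil\le2z$ blocks.

Otherwise, fix a remaining value $a$ and store the lists of the small children, as in Part 2. Let $B_1,\dots,B_\ell$ be the large children. Write $c_j,n_j,m_j,z_j$ for their parameters at $(\boldsymbol y,a)$, and number them so that $z_1\le\dots\le z_\ell$. We have $\sum_jm_j=m$, and $z_j\ge1$ by induction. Put
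$$P=\prod_jz_j^{m_j}=\frac{\prod_jc_j}{S^m}\le\frac{c_a}{S^m}\le z^m.$$
In particular $z\ge1$.

Run the block generators of $B_1,\dots,B_\ell$ as nested loops, with $B_\ell$ innermost. Each combination of their blocks, multiplied by $\{a\}$ and the stored lists, is a block for $A$. This gives $O(P)=O(c_a/S^m)$ blocks for $a$, and $O(z^m)$ blocks overall. At most one generator per node is active at any time, so the space is $O(S)$.

The generator of $B_j$ is run $O(\prod_{i<j}z_i^{m_i})$ times, and each run costs $\tilde O(c_j+n_jz_j^{m_j-1})$. The terms $c_j$ contribute $\tilde O(c_a)$, because $z_i^{m_i}\le c_i$. For the other terms, all $z_i\ge1$ and $z_\ell\ge P^{1/m}$, so
$$z_j^{m_j-1}\prod_{i<j}z_i^{m_i}\le\frac P{z_\ell}\le P^{1-1/m}\le z^{m-1}.$$
The nested loops for $a$ therefore cost $\tilde O(c_a+z^{m-1}\sum_jn_j)$. Summing over $a$ and using (3) gives $\tilde O(c+nz^{m-1})$. ∎

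## C Appendix for Section 5

### Proof of Lemma 5.1

Let $\pi$ be the distribution on $\{0,1\}$ with $\pi(1)=p$. Put $\eta=4p\le1/16$, $\delta=4\eta=16p$ and $\theta=1/(1+\delta)\in[1/2,1]$.

Define a distribution $\nu$ on pairs $(x,y)$ as follows. Draw $x$ from $\pi$. With probability $\eta$ set $y=x$, and otherwise draw $y$ independently from $\pi$. Then $\nu(1,1)\ge\eta p=4p^2$.

**One coordinate.** We claim that for all $f,g\colon\{0,1\}\to\mathbb R_{\ge0}$,
$$\mathbb E_\nu[f(x)g(y)]\ge\|f\|_\theta\,\|g\|_\theta,\qquad\text{where }\|f\|_\theta=(\mathbb E_\pi f^\theta)^{1/\theta}.\tag{7}$$
This is trivial if $f$ or $g$ is identically zero. Otherwise scale so that $\mathbb Ef=\mathbb Eg=1$, with unmarked expectations taken over $\pi$. Put $a=1-\mathbb E\sqrt f$ and $b=1-\mathbb E\sqrt g$, both in $[0,1]$.

We have $\mathbb E(\sqrt f-1)^2=2a$ and $\mathbb E(\sqrt g-1)^2=2b$. Hence $\mathbb E(\sqrt f-\sqrt g)^2\le4(a+b)$, which means $\mathbb E\sqrt{fg}\ge1-2(a+b)$. Using $u^2\ge2u-1$ gives $\mathbb E[fg]\ge1-4(a+b)$. Since $4\eta(a+b)\le1/2$,
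$$\mathbb E_\nu[f(x)g(y)]=1-\eta+\eta\,\mathbb E[fg]\ge1-4\eta(a+b)\ge e^{-8\eta(a+b)}.$$
On the other hand, Hölder's inequality gives $\mathbb Ef^\theta\le(\mathbb E\sqrt f)^{2(1-\theta)}(\mathbb Ef)^{2\theta-1}$. So $\|f\|_\theta\le(1-a)^{2\delta}\le e^{-8\eta a}$, and likewise $\|g\|_\theta\le e^{-8\eta b}$. This proves (7).

**Many coordinates.** Inequality (7) extends to product spaces by induction. Condition on the first pair $(x_1,y_1)$ and apply the inductive hypothesis to the other coordinates. Then apply (7) to the functions $x_1\mapsto\|f(x_1,\cdot)\|_\theta$ and $y_1\mapsto\|g(y_1,\cdot)\|_\theta$. For indicator functions of sets $\mathcal A,\mathcal B\subseteq\{0,1\}^n$ we obtain
$$\nu^n(\mathcal A\times\mathcal B)\ge\big(\pi^n(\mathcal A)\,\pi^n(\mathcal B)\big)^{1+\delta}.\tag{8}$$

**The protocol.** Let $C=k/\delta$, so there are at most $2^C$ transcripts. For each transcript $\tau$ that names at least $k$ elements, select $k$ of them. Let $E_\tau$ be the event that the transcript is $\tau$ and the selected elements lie in $X\cap Y$. These events are disjoint, and their union contains the event to be bounded.

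The inputs with transcript $\tau$ form a rectangle. So $E_\tau$ fixes $k$ coordinates to $(1,1)$ and is a rectangle on the others. Let $\beta_\tau$ be the probability of this last rectangle for independent $X,Y$. Then $\Pr[E_\tau]=p^{2k}\beta_\tau$.

Now measure the same disjoint events under $\nu^{|U|}$. By (8),
$$\sum_\tau(4p^2)^k\beta_\tau^{1+\delta}\le1.$$
The transcripts with $\beta_\tau<2^{-C}$ contribute at most $p^{2k}\le2^{-k}$ to $\sum_\tau\Pr[E_\tau]$. For the others, $\beta_\tau\le2^{\delta C}\beta_\tau^{1+\delta}=2^k\beta_\tau^{1+\delta}$, so they contribute at most $2^k4^{-k}=2^{-k}$. The total is at most $2^{1-k}$. ∎
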